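\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{A Leave-One-Out Analysis of Learning-Augmented Treaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned Treap is a binary search tree that uses predicted frequencies as
priorities. The main theorem of Lin, Luo, and Woodruff states that, under a
random rank ordering, the $i$-th most frequent key has expected depth exactly
$2H_i-1$. We prove this by leaving out a single key and computing the
probability of a single event. Their tail bounds and static optimality result
then take a few lines each. We also give a short, self-contained proof of the
second form of their theorem, in which the rank ordering is arbitrary and the
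keys are hashed with $4$-wise independence. This proof replaces an imported
fourth-moment analysis by the pigeonhole principle, and it closes a gap in the
original argument.
\end{abstract}

\section{Introduction}

A search tree should keep its popular keys near the root. Lin, Luo, and
Woodruff~\cite{LLW} achieve this by replacing the random priorities of a
Treap~\cite{SA} with the output of a frequency oracle. Their guarantees for
Zipfian inputs, noisy oracles, and partial oracles all rest on one statement,
\cite[Theorem 3.1]{LLW}: if the rank ordering is random, then the key of rank
$i$ has expected depth $2H_i-1$. For arbitrary rank orderings they hash the
keys, and the bound becomes $O(\log i)$~\cite[Theorem 3.15]{LLW}.

This paper gives simpler proofs of both statements, with no added hypotheses.
Our contributions are as follows:
\begin{itemize}
\item We prove the formula $2H_i-1$ in one paragraph, by comparing the tree
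with and without the key of rank $i-1$ (Theorem~\ref{thm:main}).
\item We deduce the tail bounds of~\cite{LLW} and static optimality, the latter
for every frequency distribution and without using entropy
(Theorems~\ref{thm:tail} and~\ref{thm:opt}).
\item We prove the $O(\log i)$ bound under $4$-wise independent hashing from
first principles (Theorem~\ref{thm:hash}). As a by-product, $3$-wise
independent priorities suffice for a classic Treap
(Corollary~\ref{cor:classic}).
\end{itemize}

\subsection{Motivation for Leaving One Key Out}

The proof in~\cite{LLW} splits the problem at the root. This gives a recurrence
over all smaller ranks, which algebra reduces to $T(i)=T(i-1)+2/i$. Shorter
proofs exist, because $T(i)$ is also the expected depth of the $i$-th insertion
into a random binary search tree. The two simplest that we know are these.
\begin{itemize}
\item \emph{Counting ancestors} (cf.~\cite{Dev,SA}). Characterize the nodes on
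the search path, show that the key of rank $j<i$ is one of them with
probability $2/(j+1)$, and add up the indicator variables.
\item \emph{Tracking path length} (cf.~\cite{Hib,Knu}). Determine how an
insertion changes the total depth of all empty positions, and solve the
resulting recurrence.
\end{itemize}
The first describes a whole path, and the second follows a statistic of the
whole tree. Neither is needed. The increment $2/i$ is just the probability
that the key of rank $i-1$ takes the position that the key of rank $i$ would
otherwise have taken, and this can be seen by looking at one leaf. The
classical proofs are already short, so our saving over them is modest: one
structural step disappears. The saving is much larger for hashed keys.

\subsection{Related Work}

The mean insertion depth in a random binary search tree goes back to
Hibbard~\cite{Hib}, and its distribution to Lynch~\cite{Lyn}; see
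\cite[Section 6.2.2]{Knu}. Devroye~\cite{Dev} connected it with records. The
work closest to our first proof is a theorem of Dobrow and Smythe~\cite{DS},
proved bijectively by Kuba and Wagner~\cite{KW}: in several families of random
increasing trees, the distance from the root to node $i$ is distributed as the
number of edges $\{j,j+1\}$ with $j<i$. Our argument can be read as a direct
proof of one step of that identity, in the spirit of backwards
analysis~\cite{Sei}. We claim no new facts about random search trees.

For hashed keys, \cite{LLW} relies on the fourth-moment analysis of quicksort
by Knudsen and St\"ockel~\cite{KS}. We keep the cyclic shift from~\cite{LLW},
and the dyadic blocks and the Chebyshev bound for an empty interval
from~\cite{KS}. Covering a monotone sequence by cells of a grid is a standard
device for longest increasing subsequences; see, e.g.,
\cite[Section 6.2]{Dub}. The step that appears to be new is to count triples in
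those cells, which needs only $3$-wise independence.

Later papers obtain stronger guarantees by changing the data structure, using
composite priorities~\cite{CCSC} or skip lists~\cite{ZKH}. We leave the learned
Treap unchanged. None of our proofs depends on a cited result.

\section{Preliminaries}

The keys are $[n]=\{1,\dots,n\}$. The key of rank $i$ is $e_i$, and it is
accessed with probability $p_i$, where $p_1\ge\dots\ge p_n$. We write
$H_i=\sum_{k=1}^i 1/k$, and $\log$ has base $2$. As in~\cite{LLW}, the oracle
is perfect, and until Section~\ref{sec:hash} the rank ordering $e_1,\dots,e_n$
is a uniformly random permutation of $[n]$.

\textbf{Search Trees:} To insert a key, we search for it and attach it as a
leaf at the empty position where the search ends. The empty positions
correspond to the gaps between the stored keys. That is, two new keys reach the
same position exactly when no stored key lies between them. The root has
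depth~$1$.

\textbf{Learned Treaps:} The learned Treap is the unique binary search tree in
which every parent has smaller rank than its children. Inserting
$e_1,\dots,e_n$ in this order produces such a tree, and hence produces the
learned Treap. So the depth $D_i$ of $e_i$ is the depth at which it is attached
after $e_1,\dots,e_{i-1}$ have been inserted.

\section{Analysis of Learning-Augmented Treaps}

Section~\ref{sec:access} proves the main theorem and its tail bounds.
Section~\ref{sec:dist} compares the learned Treap with the best static tree,
and Section~\ref{sec:hash} treats arbitrary rank orderings.

\subsection{Access}
\label{sec:access}

We begin with the main theorem, \cite[Theorem 3.1]{LLW}.

\begin{theorem}
\label{thm:main}
For every $i\in[n]$, we have $\E[D_i]=2H_i-1$.
\end{theorem}
\begin{proof}
For $i\ge2$, let $D'$ be the depth that $e_i$ would have if $e_{i-1}$ were left
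out. It would then be the $(i-1)$-st random key inserted, so $D'$ is
distributed as $D_{i-1}$. Putting $e_{i-1}$ back adds one leaf just before
$e_i$ arrives. This pushes $e_i$ down one level if the two keys fall in the
same gap, that is, if they are neighbors in the sorted order of
$e_1,\dots,e_i$; otherwise $e_i$ stays where it was. The two keys are a
uniformly random pair among these $i$, and $i-1$ of the $\binom i2$ pairs are
neighbors. Hence
\[
\E[D_i]=\E[D_{i-1}]+\frac2i ,
\]
and $D_1=1$ gives $\E[D_i]=2H_i-1$.
\end{proof}

The same comparison yields \cite[Theorems 3.2 and 3.3]{LLW}.

\begin{theorem}
\label{thm:tail}
For every $i\in[n]$ and $c,t\ge0$, we have
$\Pr\{D_i\ge(c+2)\log i+t\}\le 2^{1-t}i^{-c}$. Moreover, with probability at
least $1-2^{2-t}$, all $i\in[n]$ simultaneously satisfy $D_i<4\log i+t$.
\end{theorem}
\begin{proof}
Let $i\ge2$, and condition on the relative order of $e_1,\dots,e_{i-2},e_i$,
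which determines $D'$. The key $e_{i-1}$ is equally likely to lie in each of
the $i$ gaps formed by these keys, and two of the gaps border $e_i$. So the
push still has probability $2/i$, and $\E[2^{D_i}]=(1+2/i)\,\E[2^{D_{i-1}}]$.
Starting from $2^{D_1}=2$, the product telescopes to
\[
\E[2^{D_i}]=\frac{(i+1)(i+2)}3\le 2i^2 .
\]
Markov's inequality gives the first claim. For the second, take $c=2$ and use
$\sum_i i^{-2}<2$.
\end{proof}

\subsection{General and Zipfian Distributions}
\label{sec:dist}

Static optimality is shown in \cite[Theorem 3.11]{LLW} for
$p_i\propto i^{-\alpha}$ with $\alpha\ge1$. The form of the distribution turns
out to be irrelevant. Let $\mathrm{OPT}$ be the least average access depth over
all placements of the keys in a binary tree, in search order or not. No static
search tree costs less, whatever the rank ordering.

\begin{theorem}
\label{thm:opt}
For every frequency distribution,
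$\sum_i p_i\,\E[D_i]\le 1+(2\ln2)\,\mathrm{OPT}$.
\end{theorem}
\begin{proof}
A binary tree has fewer than $2^d$ nodes of depth at most $d$, so its $i$-th
shallowest node has depth greater than $\log i$. Since the $p_i$ are
nonincreasing, $\mathrm{OPT}\ge\sum_i p_i\log i$. By Theorem~\ref{thm:main},
$\E[D_i]\le1+2\ln i=1+(2\ln2)\log i$.
\end{proof}

\subsection{Arbitrary Rank Orderings}
\label{sec:hash}

Now fix any rank ordering. Following~\cite{LLW}, store $e_i$ under the search
key $s_i=h(e_i)$, where $h$ is a $4$-wise independent hash function with range
$(0,1)$. Thus each $s_i$ is uniform and any four are independent; in
particular, they are almost surely distinct. The tree is built by inserting
$s_1,\dots,s_n$ in order. The next statement is \cite[Theorem 3.15]{LLW}.

\begin{theorem}
\label{thm:hash}
For every $2\le i\le n$, the expected depth of $s_i$ is $O(\log i)$.
\end{theorem}

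The proof in~\cite{LLW} shifts the hash values cyclically by $s_i$ and applies
a lemma of~\cite{KS} that assumes $4$-wise independence. The shift can destroy
this property. For example, let $s_1,s_2,s_3,s_5$ be independent and let
$s_4=(4s_5-s_1-s_2-s_3)\bmod1$. Any four of these five values are independent,
but the four differences $s_j-s_5$ sum to $0$ modulo $1$. We therefore work
with the $3$-wise independence that survives. Call $j$ a \emph{record} of a
sequence $u_1,\dots,u_N$ if $u_j<u_k$ for all $k<j$.

\begin{lemma}
\label{lem:records}
If $u_1,\dots,u_N$ are $3$-wise independent and uniform on $(0,1)$, then the
expected number of records is $O(1+\log N)$.
\end{lemma}
\begin{proof}
The indices $2,\dots,N$ are covered by $\lceil\log N\rceil$ blocks $(m,2m]$,
where $m<N$ is a power of two. Let $R$ be the number of records in one block.
It suffices to show that $\Pr\{R\ge5r\}\le2r^{-5/4}$ for every integer $r\ge1$,
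since summing this tail gives $\E[R]=O(1)$.

Put $t=r^{5/4}/m$, and cut the rectangle $(m,2m]\times(0,t]$ into an
$r\times r$ grid of equal half-open cells. Let $Z$ count the indices $j\le m$
with $u_j\le t$. Let $Y$ count the unordered triples of points $(j,u_j)$ that
share a cell.

Suppose that $Z>0$ and $R\ge5r$. Then all records of the block lie in the
rectangle. They move rightward and downward, so they meet fewer than $2r$
cells. A cell with $k$ records contains at least $\binom k3\ge k-2$ triples, so
$Y\ge5r-2\cdot2r=r$. Therefore
\[
\Pr\{R\ge5r\}\le\Pr\{Z=0\}+\Pr\{Y\ge r\}.
\]

If $t\ge1$, the first term is zero. Otherwise $Z$ has mean $mt$ and variance at
most $mt$, so Chebyshev's inequality bounds it by $1/(mt)=r^{-5/4}$.

For the second term, a column of the grid holds at most $\lceil m/r\rceil$
indices, and hence at most $\binom{\lceil m/r\rceil}{3}\le(m/r)^3$ triples. By
$3$-wise independence, each triple lands in a given cell of its column with
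probability at most $(t/r)^3$. Thus
\[
\E[Y]\le r^2\left(\frac mr\right)^3\left(\frac tr\right)^3=r^{-1/4},
\]
and Markov's inequality gives $\Pr\{Y\ge r\}\le r^{-5/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hash}]
For $j<i$, let $u_j=(s_j-s_i)\bmod1$. Any three of these are independent and
uniform given $s_i$, and hence also unconditionally. If $s_j$ is a proper
ancestor of $s_i$, then $j<i$, and the two keys reach the same empty position
in the tree on $s_1,\dots,s_{j-1}$. So none of these earlier keys lies between
them. When $s_j>s_i$, this says that $j$ is a record of $u_1,\dots,u_{i-1}$.
When $s_j<s_i$, it says that $j$ is a record of $1-u_1,\dots,1-u_{i-1}$. Apply
Lemma~\ref{lem:records} to both sequences.
\end{proof}

The lemma also applies to classic Treaps. For these, the bounds proved
in~\cite{KS} are $O(\log n)$ with $4$-wise independence, but only
$O(\log^2n)$ with $2$- or $3$-wise independence.

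\begin{corollary}
\label{cor:classic}
In a Treap on $n\ge2$ keys whose priorities $w_1,\dots,w_n$ are $3$-wise
independent and uniform on $(0,1)$, every key has expected depth $O(\log n)$.
\end{corollary}
\begin{proof}
The subtree of an ancestor $y$ of $x$ contains all keys from $x$ to $y$, so $y$
has the highest priority among them. Hence each ancestor gives a record of
$1-w_x,1-w_{x+1},\dots,1-w_n$ or of $1-w_x,1-w_{x-1},\dots,1-w_1$. Apply
Lemma~\ref{lem:records}.
\end{proof}

\section{Conclusion}

The depth formula for learned Treaps comes from one local event: the key of
rank $i-1$ displaces the key of rank $i$ with probability $2/i$. For hashed
keys, a count of triples in a grid gives the logarithmic bound, using exactly
the independence that remains once the searched key is fixed. Our argument does
not decide whether Lemma~\ref{lem:records} holds under pairwise independence.
If it did, a $3$-wise independent hash function would suffice in
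Theorem~\ref{thm:hash}.

\begin{thebibliography}{CCSC22}

\bibitem[CCSC22]{CCSC}
J.~Chen, X.~Cao, A.~Stepin, and L.~Chen.
On the power of learning-augmented search trees.
arXiv:2211.09251.

\bibitem[Dev88]{Dev}
L.~Devroye.
Applications of the theory of records in the study of random trees.
\emph{Acta Informatica}, 26:123--130, 1988.

\bibitem[DS96]{DS}
R.~P. Dobrow and R.~T. Smythe.
Poisson approximations for functionals of random trees.
\emph{Random Structures \& Algorithms}, 9:79--92, 1996.

\bibitem[Dub23]{Dub}
V.~Dubach.
Locally uniform random permutations with large increasing subsequences.
arXiv:2301.07658, 2023.

\bibitem[Hib62]{Hib}
T.~N. Hibbard.
Some combinatorial properties of certain trees with applications to searching
and sorting.
\emph{Journal of the ACM}, 9(1):13--28, 1962.

\bibitem[Knu98]{Knu}
D.~E. Knuth.
\emph{The Art of Computer Programming, Volume 3: Sorting and Searching}.
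Addison-Wesley, second edition, 1998.

\bibitem[KS15]{KS}
M.~B.~T. Knudsen and M.~St\"ockel.
Quicksort, largest bucket, and min-wise hashing with limited independence.
In \emph{ESA}, 2015. arXiv:1502.05729.

\bibitem[KW10]{KW}
M.~Kuba and S.~Wagner.
On the distribution of depths in increasing trees.
\emph{Electronic Journal of Combinatorics}, 17, 2010.

\bibitem[LLW22]{LLW}
H.~Lin, T.~Luo, and D.~P. Woodruff.
Learning augmented binary search trees.
In \emph{ICML}, 2022. arXiv:2206.12110.

\bibitem[Lyn65]{Lyn}
W.~C. Lynch.
More combinatorial properties of certain trees.
\emph{The Computer Journal}, 7(4):299--302, 1965.

\bibitem[SA96]{SA}
R.~Seidel and C.~R. Aragon.
Randomized search trees.
\emph{Algorithmica}, 16(4/5):464--497, 1996.

\bibitem[Sei93]{Sei}
R.~Seidel.
Backwards analysis of randomized geometric algorithms.
In \emph{New Trends in Discrete and Computational Geometry}. Springer, 1993.

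\bibitem[ZKH24]{ZKH}
A.~Zeynali, S.~Kamali, and M.~Hajiesmaili.
Robust learning-augmented dictionaries.
arXiv:2402.09687, 2024.

\end{thebibliography}

\end{document}
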